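\documentclass{article}
\usepackage{amsmath, amssymb}
\title{Patnaik-Pearson dimension for sums of data manifolds,\\ and a sharp Khintchine inequality for Haar matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\MPP}{\overline{\mathrm{PP}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\myqed}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\maketitle

\begin{abstract}
We ask how much Patnaik-Pearson dimension can be lost when data manifolds in general position are added together.
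We prove that the mean dimension of a sum of $N \times d$ matrices is at least $\gamma_{N,d}$ times the average of the dimensions of the summands, weighted by their squared Frobenius norms. Here $\gamma_{N,d}$ is the normalised mean dimension of a Gaussian matrix of the same shape.
This holds for any number of summands, for arbitrary spectra, and for all but finitely many shapes, and for each of these shapes the constant is best possible. For large square matrices it tends to $64/(9\pi^2)$.
The underlying result is the best constant in the Khintchine inequality for the nuclear norm of a weighted sum of Haar matrices, which was previously known for a single column.
We apply it to skip connections, interpolation and Pareto ensembles.
\end{abstract}

\section{Introduction}

In this paper we determine how far addition, the operation performed by a skip connection, can lower the Patnaik-Pearson dimension of a data manifold.

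In \cite{hadfield} Hadfield defines the dimension of a centred data matrix $X$, with singular values $\lambda_j$, to be $\PP(X) = (\sum_j \lambda_j)^2 / \sum_j \lambda_j^2$, and follows it through the operations of a transformer. His main theorem concerns products. Sums are treated numerically, and he finds that $\PP(X_1 + X_2)$ tends to lie near the smaller of $\PP(X_1)$ and $\PP(X_2)$.
However, a sum can have lower dimension than all of its summands. Two independent random $d \times d$ orthogonal matrices each have dimension $d$, while their sum has dimension close to $8d/\pi^2$, because the eigenvalues of their quotient equidistribute on the circle. A residual stream accumulates many summands, with unrelated scales and spectra. How much dimension can it lose in this way?

This turns out to be a question about best constants in Khintchine inequalities. Suppose $U_i$ are independent uniform unit vectors in $\mathbb{R}^N$, and $\sum_i a_i^2 = 1$. For $N = 1$, Szarek \cite{szarek} showed that $\EE |\sum_i a_i U_i|$ is smallest for two equal weights. For $N \geq 2$ the infimum is instead given by the Gaussian limit. This is due to Sawa \cite{sawa} for $N = 2$, and to K\"onig and Kwapie\'n \cite{kk} and Baernstein and Culverhouse \cite{bc} in higher dimensions. In \cite{bc} the comparison is deduced from the sign of the bi-Laplacian of the norm. These are the closest precedents for our work. We need the corresponding statement when the $U_i$ have $d$ orthonormal columns, and length is replaced by the nuclear norm. To our knowledge the best constant was not known for any $d \geq 2$.

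Several neighbouring results are known for matrices. In \cite{mp} Marcus and Pisier compare Haar and Gaussian series up to constant factors. The non-commutative Khintchine inequality of Lust-Piquard and Pisier \cite{lpp}, whose constants are studied by Haagerup and Musat \cite{hm}, has matrix coefficients and scalar random variables. The usual fourth-moment argument, applied to our problem, gives the factor $N/(N+d+1)$ for the dimension, which is about $1/2$ for square matrices. Free convolution \cite{pv, bg} describes the spectrum of a fixed number of summands as the size tends to infinity. Brailovskaya and van Handel \cite{bvh} and Tropp \cite{tropp26} compare independent sums with Gaussian matrices at finite size, up to error terms.

We prove a comparison with no error term. For $N \geq d$, let $G$ be an $N \times d$ standard Gaussian matrix, and define
\begin{equation}
\label{gamma}
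\gamma_{N,d} = \frac{(\EE \|G\|_*)^2}{N d^2}
\end{equation}
where $\|\cdot\|_*$ is the sum of the singular values. Suppose $X_1, \ldots, X_L$ have arbitrary fixed singular values and independent uniformly random singular vectors. If $N - d \geq 250$, or if $N$ exceeds an absolute constant, then (Theorem \ref{thm_sums})
\begin{equation}
\label{intro_main}
\EE \, \PP(X_1 + \ldots + X_L) \geq \gamma_{N,d} \sum_{i=1}^L w_i \, \PP(X_i), \qquad w_i = \frac{\|X_i\|_F^2}{\sum_j \|X_j\|_F^2}
\end{equation}
For large square matrices $\gamma_{N,d} \approx 0.7205$, so the loss is at most about $28\%$, however many terms are added. The constant is exactly optimal for the mean dimension of Definition \ref{def_mean}, and is within $1/(Nd)$ of optimal in (\ref{intro_main}).

The proof rests on an exact formula for the difference between a Haar sum and a Gaussian matrix, in terms of a fourth-order differential operator. This operator takes the place of the bi-Laplacian of \cite{bc}. We show that it has a definite sign on $\log\det(I + S^T S)$ when $N - d \geq 250$. Nearly square matrices need a further argument for their smallest singular values.

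Finally, we use (\ref{intro_main}) to revisit the observation in \cite{hadfield} that heavier tails dominate a sum. They do so when they carry most of the Frobenius norm. For two summands of equal norm, the dimension of the sum is comparable to the larger of the two dimensions.

\section{Preliminaries}

\subsection{The Patnaik-Pearson dimension}

We write $\langle X, Y \rangle = \Tr(X^T Y)$ and $\PP(X) = \|X\|_*^2 / \|X\|_F^2$, with $\PP(0) = 0$. In \cite{hadfield} the columns are first demeaned. This is a linear operation, and in an orthonormal basis of ${\bf 1}^\perp$ its result is a matrix with one row fewer. We assume this reduction has been made. Transposing if necessary, all our matrices are real and $N \times d$, with $N \geq d$. The letters $c, C$ denote positive absolute constants, which may change from line to line.

\begin{definition}
\label{def_mean}
The mean Patnaik-Pearson dimension of a random matrix $X$, with $0 < \EE \|X\|_F^2 < \infty$, is
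$\MPP(X) = (\EE \|X\|_*)^2 / \EE \|X\|_F^2$.
\end{definition}
By Cauchy-Schwarz, $\MPP(X) \leq \EE \, \PP(X)$. If the singular values are not random then $\MPP(X) = \PP(X)$. Note that $\gamma_{N,d} = \frac{1}{d} \MPP(G)$.

\begin{definition}
A random matrix $X$ is rotation-invariant if $O X O'$ has the same distribution as $X$, for all orthogonal $O$, $O'$. Random matrices are in general position if they are independent, and all but at most one of them are rotation-invariant.
\end{definition}
This is the probabilistic form of the general position hypothesis of \cite{hadfield}. It is preserved by the demeaning reduction.

\subsection{Random matrices}

{\bf Haar matrices:} A Haar matrix $U$ consists of the first $d$ columns of a uniformly random $N \times N$ orthogonal matrix. Its entries are centred and uncorrelated, with variance $1/N$. Put $n = N - 1$, and for $r < r'$ let $\Omega_{rr'} = e_r e_{r'}^T - e_{r'} e_r^T$. Summing over these $N \times N$ matrices,
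\begin{equation}
\label{casimir}
\sum_\Omega \Omega^2 = -nI, \qquad \sum_\Omega \langle \Omega U, H \rangle \, \Omega U = H - U H^T U =: T_U H
\end{equation}
So $T_U$ is a self-adjoint operator on $N \times d$ matrices, with $0 \leq T_U \leq 2$ and $\EE \, T_U = (1 - \frac{1}{N}) I$. The following is the standard Schwinger-Dyson equation (compare \cite{pv}).

\begin{lemma}
\label{lemma_sd}
For a smooth $N \times d$ matrix-valued function $M(U)$, let $\dv M$ be the trace of the linear map $H \mapsto dM(T_U H)$. Then $n \, \EE \langle U, M \rangle = \EE \dv M$.
\end{lemma}
{\bf Proof:} The mean of $\langle \Omega U, M(U) \rangle$ is unchanged when $U$ is replaced by $e^{t \Omega} U$. Differentiate at $t = 0$, sum over $\Omega$ and use (\ref{casimir}). \myqed

To compute such traces, note that $H \mapsto M_1 H M_2$ has trace $\Tr M_1 \Tr M_2$, and $H \mapsto M_1 H^T M_2$ has trace $\langle M_1, M_2 \rangle$.

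\medskip
{\bf Log-determinants:} Define $f(S) = \frac{1}{2} \log\det(I + S^T S)$ and $f_y(S) = f(S/y)$. Since $\int_0^\infty \log(1 + \lambda^2/y^2) \, dy = \pi \lambda$,
\begin{equation}
\label{nuclear}
\|S\|_* = \frac{2}{\pi} \int_0^\infty f_y(S) \, dy
\end{equation}
We use the notation
$$
P = (I + S S^T)^{-1}, \quad Q = (I + S^T S)^{-1}, \quad K = SQ, \quad p = \Tr P, \quad q = \Tr Q
$$
writing $q(S)$ when the argument matters. Then
\begin{equation}
\label{resolvent}
p = q + N - d, \quad \|K\|_F^2 = \Tr(Q - Q^2) \leq q, \quad \nabla f = K, \quad dK(H) = PHQ - K H^T K
\end{equation}
All derivatives of $f$ of positive order are bounded.

\medskip
{\bf Marchenko-Pastur distribution:} As $d \to \infty$ with $d/N$ fixed, $\sqrt{\gamma_{N,d}}$ converges to the mean of $\sqrt{x}$ under the Marchenko-Pastur law with that aspect ratio and mean 1. For $N = d$ the limit is $8/(3\pi)$. The same constant appears as an approximation ratio in the work of Bandeira, Kennedy and Singer \cite{bks}.

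\medskip
{\bf Matrix Hoeffding inequality} \cite[Theorem 1.3]{tropp12}{\bf :} If $M_j$ are independent centred symmetric $D \times D$ matrices, with $\|M_j\|_{op} \leq m_j$, then for $t > 0$
\begin{equation}
\label{hoeffding}
\Prob \Big( \lambda_{\min} \Big( \sum_j M_j \Big) \leq -t \Big) \leq D \exp \Big( - \frac{t^2}{8 \sum_j m_j^2} \Big)
\end{equation}

\section{The nuclear norm of a sum of Haar matrices}

In this section $U_1, \ldots, U_L$ are Haar matrices and $G$ is standard Gaussian, all independent. The real weights satisfy $\sum_i a_i^2 = 1$, and we put $\eps = \sum_i a_i^4$.

\begin{theorem}
\label{thm_main}
There are absolute constants $N_0$ and $c > 0$ such that, if $N - d \geq 250$ or $N \geq N_0$, then for all $L$ and all weights,
\begin{equation}
\label{khintchine}
\EE \Big\| \sum_{i=1}^L a_i U_i \Big\|_* \geq \frac{\EE \|G\|_*}{\sqrt{N}} + c \, \frac{d^2}{N} \sum_{i=1}^L a_i^4
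\end{equation}
In particular, the infimum of the left-hand side is $\EE \|G\|_* / \sqrt{N} = d \sqrt{\gamma_{N,d}}$.
\end{theorem}

We call such shapes $(N,d)$ {\it admissible}. Only finitely many shapes are not admissible. The last statement follows from (\ref{khintchine}), because $L^{-1/2} \sum_i U_i$ converges in distribution to $G/\sqrt{N}$ with bounded second moments. We prove (\ref{khintchine}) in the next four subsections.

\subsection{An exact interpolation formula}

For an $N \times d$ matrix $\xi$, define the $d \times d$ matrices
$$
A = \xi^T \xi, \qquad Z = U^T \xi, \qquad B = A - Z^2
$$
and write $z_j = \Tr Z^j$, $b_0 = \Tr B$, $b_1 = \Tr BZ$. Define
\begin{equation}
\label{defR}
\cR_U = \Tr B^2 + \frac{2}{n} \big( b_0 \Tr A - \Tr AB \big) - \frac{3n}{n^2 + 2} \, b_0^2,
\qquad
\kappa_N = \frac{n^2 + 2}{n (n-1)(n^2 - 4)}
\end{equation}
Thus $\cR_U$ is a homogeneous quartic polynomial in $\xi$. Replacing $\xi_{rs}$ by $\partial / \partial S_{rs}$, with $U$ held fixed, we regard it as a constant-coefficient differential operator acting on functions of $S$. For $N > 250$ we have $N^{-2} \leq \kappa_N \leq 2 N^{-2}$.

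\begin{theorem}
\label{thm_interp}
Let $N \geq 4$, let $Y$ be a fixed matrix, and for $0 \leq \theta \leq 1$ put
$$
S_\theta = Y + \sqrt{\theta} \sum_i a_i U_i + \sqrt{\tfrac{1 - \theta}{N}} \, G
$$
If $\phi$ is smooth, with bounded derivatives of orders 1 to 4, then
\begin{equation}
\label{interp}
\EE \phi(S_1) - \EE \phi(S_0) = - \frac{\kappa_N}{2N} \sum_i a_i^4 \int_0^1 \theta \, \EE \big[ (\cR_{U_i} \phi)(S_\theta) \big] \, d\theta
\end{equation}
\end{theorem}
{\bf Proof:} Fix $\xi$ and a real number $a$. For functions of a Haar matrix $U$, write $g \sim h$ if $\EE[g \, e^{a z_1}] = \EE[h \, e^{a z_1}]$. Let $W$ be a $d \times d$ matrix-valued function of $U$. Since $\langle T_U \xi, \xi W \rangle = \Tr BW$, Lemma \ref{lemma_sd} applied to $e^{a z_1} \xi W$ gives
$$
n \Tr ZW \sim \dv(\xi W) + a \Tr BW
$$
If $dW(H) = W_1 H^T \xi W_2$, then $\dv(\xi W) = \Tr(W_1^T A W_2) - \Tr(Z W_1) \Tr(Z W_2)$. If $dW(H) = \langle H, \xi W_3 \rangle I$, then $\dv(\xi W) = \Tr B W_3$. Since $dZ(H) = H^T \xi$, we obtain
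$$
\begin{array}{c|c|c|c|c|c}
W & I, \; A, \; (\Tr A) I & Z & z_1 I & B & b_0 I \\ \hline
\dv(\xi W) & 0 & \Tr A - z_1^2 & b_0 & 2 z_1 z_2 - 2 \Tr AZ & -2 b_1
\end{array}
$$
Using $b_0 = \Tr A - z_2$, these give
\begin{align}
n z_1 &\sim a b_0 \label{e1} \\
n z_2 + z_1^2 &\sim \Tr A + a b_1 \label{e2} \\
n z_1^2 + z_2 &\sim \Tr A + a z_1 b_0 \label{e3} \\
n b_1 + 2 z_1 b_0 &\sim a \Tr B^2 + 2 z_1 \Tr A - 2 \Tr AZ \nonumber \\
&\sim a \Tr B^2 + \tfrac{2a}{n} (b_0 \Tr A - \Tr AB) \label{e4} \\
n z_1 b_0 + 2 b_1 &\sim a b_0^2 \label{e5}
\end{align}
Now take (\ref{e1}); then $n \times$(\ref{e2}) minus (\ref{e3}); then $(n^2 + 2) \times$(\ref{e4}) minus $3n \times$(\ref{e5}). The results are
\begin{align*}
n (N z_1 - a \Tr A) &\sim -a (N z_2 - \Tr A) \\
(n - 1)(N z_2 - \Tr A) &\sim a (n b_1 - z_1 b_0) \\
(n^2 - 4)(n b_1 - z_1 b_0) &\sim a (n^2 + 2) \cR_U
\end{align*}
Hence $N z_1 - a \Tr A \sim - a^3 \kappa_N \cR_U$. For $\phi(S) = e^{\langle \xi, S \rangle}$, this says that
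\begin{equation}
\label{stein}
N \, \EE \langle U, \nabla \phi \rangle - a \, \EE \Delta \phi = - a^3 \kappa_N \, \EE \, \cR_U \phi
\end{equation}
with all derivatives evaluated at $Y' + aU$, for any fixed $Y'$. By analyticity we may take $\xi$ imaginary, so by Fourier inversion (\ref{stein}) holds for Schwartz functions. As $Y' + aU$ ranges over a compact set, it holds for all smooth $\phi$.

For $0 < \theta < 1$, Gaussian integration by parts and $\sum_i a_i^2 = 1$ give
$$
\frac{d}{d\theta} \EE \phi(S_\theta) = \sum_i \frac{a_i}{2 N \sqrt{\theta}} \Big( N \, \EE \langle U_i, \nabla \phi(S_\theta) \rangle - \sqrt{\theta} a_i \, \EE \Delta \phi(S_\theta) \Big)
$$
In the $i$th term, condition on everything except $U_i$ and apply (\ref{stein}) with $a = \sqrt{\theta} a_i$. Then integrate over $\theta$. \myqed

\subsection{The sign of the remainder}

The next estimate is deterministic.

\begin{lemma}
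\label{lemma_sign}
Let $N > 250$. For every $S$, and every $U$ with orthonormal columns:
\begin{enumerate}
\item If $p \geq 250$, then $-\cR_U f(S) \geq \frac{1}{10} p^2 q^2$.
\item In all cases, $-\cR_U f(S) \geq \frac{1}{10} q^4 - C$ and $|\cR_U f(S)| \leq C N^4$.
\end{enumerate}
\end{lemma}
{\bf Proof:} Put $\mu = 3n/(n^2+2)$, so that $\frac{2}{n} \leq \mu \leq \frac{3}{n}$. Expanding (\ref{defR}),
\begin{equation}
\label{six}
\cR_U = (1 - \tfrac{2}{n}) \Tr A^2 - (2 - \tfrac{2}{n}) \Tr A Z^2 + z_4 + (\tfrac{2}{n} - \mu)(\Tr A)^2 + (2\mu - \tfrac{2}{n}) z_2 \Tr A - \mu z_2^2
\end{equation}
The last three coefficients are at most $\frac{1}{n}$, $\frac{4}{n}$, $\frac{3}{n}$ in absolute value.

We first describe the fourth derivatives of $f$. We have $f = \frac{1}{2} \log\det J$, where
$$
J = \begin{pmatrix} I & -\ii S \\ -\ii S^T & I \end{pmatrix}, \qquad \Gamma := J^{-1} = \begin{pmatrix} P & \ii K \\ \ii K^T & Q \end{pmatrix}
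$$
Take row indices $r_1, \ldots, r_4$ and column indices $s_1, \ldots, s_4$ of $S$, which refer to the first and second blocks of $\Gamma$ respectively. Call a pairing of these eight symbols {\it connected} if, together with the pairs $\{r_j, s_j\}$, it forms a single cycle. There are $6 \cdot 4 \cdot 2 = 48$ connected pairings. Put $J_j = \partial J / \partial S_{r_j s_j}$, which has two non-zero entries, both equal to $-\ii$. The fourth derivative of $\log\det J$ is minus the sum of $\Tr(\Gamma J_1 \Gamma J_2 \Gamma J_3 \Gamma J_4)$ over the six orderings of $J_2, J_3, J_4$. This has $6 \cdot 16$ terms, and each connected pairing occurs twice, once in each direction. Therefore
\begin{equation}
\label{wick}
- \frac{\partial^4 f}{\partial S_{r_1 s_1} \cdots \partial S_{r_4 s_4}} = \sum_{\pi \text{ connected}} \; \prod_{\{u,v\} \in \pi} \Gamma_{uv}
\end{equation}

Each of the six operators in (\ref{six}) contracts (\ref{wick}) along a second pairing $\omega$. Its edges are of three types: row-row (type R) and column-column (type C), which carry a Kronecker delta, and row-column (type U), which carry an entry of $U$. For example, $\Tr A Z^2$ contracts against $\delta_{r_1 r_2} U_{r_3 s_2} U_{r_4 s_3} \delta_{s_4 s_1}$. The pairing $\omega$ is connected for the first three operators, and not for the last three.

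The union of $\pi$ and $\omega$ is a collection of loops. Up to sign, the corresponding term is a product of traces, one for each loop, of words in $P$, $Q$, $K$, $U$ and their transposes. Put
$$
k = \langle U, K \rangle, \qquad t = |k| / \sqrt{q}, \qquad m = 1 + p + t^2
$$
The trace of a loop through $\ell$ column symbols is at most $q^{\ell/2}$ times the following {\it weight}, in absolute value.
\begin{itemize}
\item R-edges only ($\ell = 0$): weight $p$, since $\Tr P^j \leq p$.
\item A single U-edge and no other edge of $\omega$ ($\ell = 1$): weight $t$.
\item One U-edge and at least one R-edge ($\ell = 1$): weight $\sqrt{p}$, since $|\Tr(U^T P^j K)| \leq \|P^j\|_F \|K\|_F$.
\item Any loop with $\ell \geq 2$: weight 1. The word contains a $Q$ or two $K$'s, so this follows from H\"older's inequality, with $\|Q\|_* = q$, $\|K\|_F \leq \sqrt{q}$ and $\|P\|_{op}, \|U\|_{op} \leq 1$.
\end{itemize}
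So each term is bounded by $q^2$ times the product of the weights of its loops. An edge of $\omega$ is alone in its loop exactly when it also belongs to $\pi$. The product of weights is therefore one of $1, t, t^2, \sqrt{p}, t\sqrt{p}, p$, all of which are at most $m$, apart from the following cases.
\begin{itemize}
\item Edge types R, R, C, C (the operators $\Tr A^2$ and $(\Tr A)^2$). Two connected $\pi$ contain both R-edges. Each contributes $p^2 q^2$ or $p^2 \Tr Q^2$, which lie in $[0, p^2 q^2]$. For $\Tr A^2$ one of them is $\pi = \omega$, which contributes $p^2 q^2$.
\item Edge types R, C, U, U (the operators $\Tr A Z^2$ and $z_2 \Tr A$). For $\Tr A Z^2$, the pairing $\pi = \omega$ contributes $pq(\ii k)^2 = -p t^2 q^2$. For either operator, at most four $\pi$ contain the R-edge and exactly one U-edge, and these have weight $pt$.
\item Edge types U, U, U, U (the operators $z_4$ and $z_2^2$). For $z_4$, the pairing $\pi = \omega$ contributes $(\ii k)^4 = t^4 q^2$.
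\end{itemize}
Substituting in (\ref{six}), and using $n \geq 250$ and $8.1 t \leq t^2 + 17$,
\begin{align*}
- \frac{\cR_U f}{q^2} &\geq (1 - \tfrac{4}{n}) p^2 + (2 - \tfrac{2}{n}) p t^2 + t^4 - 4 (2 + \tfrac{4}{n}) p t - 48 (4 + \tfrac{8}{n}) m \\
&\geq 0.98 p^2 + 1.99 p t^2 + t^4 - 8.1 p t - 194 (1 + p + t^2) \\
&\geq (0.98 p^2 - 211 p - 194) + (0.99 p - 194) t^2 + t^4
\end{align*}
For $p \geq 250$ this is at least $p^2/10$. For $p < 250$ it is at least $-10^5$. Since $q \leq p$, both lower bounds follow. The upper bound holds because $p$, $q$ and $t^2$ are all at most $N$. \myqed

\subsection{Rectangular matrices}

When $N - d \geq 250$ we get a stronger statement, which allows an arbitrary fixed summand.

\begin{theorem}
\label{thm_rect}
Suppose $N - d \geq 250$. Let $\phi$ be $f_y$ for some $y > 0$, or $\phi(S) = \sum_j \lambda_j(S)^\rho$ for some $0 < \rho < 2$, where $\lambda_j(S)$ are the singular values. Then for every fixed $Y$,
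\begin{equation}
\label{shifted}
\EE \, \phi \Big( Y + \sum_i a_i U_i \Big) \geq \EE \, \phi \Big( Y + \frac{G}{\sqrt{N}} \Big)
\end{equation}
Furthermore (\ref{khintchine}) holds with the constant $c_1 = 1/(960 \pi)$.
\end{theorem}
{\bf Proof:} By (\ref{resolvent}), $p \geq 250$ for every $S$. Also $\cR_U f_y(S) = y^{-4} (\cR_U f)(S/y)$. So (\ref{shifted}) for $f_y$ follows from Theorem \ref{thm_interp} and Lemma \ref{lemma_sign}. It follows for $\sum_j \lambda_j^\rho$, which is a positive multiple of $\int_0^\infty f_y \, y^{\rho - 1} dy$.

From now on take $Y = 0$, and define
$$
F(y) = \EE f_y(S_1) - \EE f_y(S_0)
$$
Since $\EE \|S_\theta\|_F^2 = d$, Jensen's inequality for $x \mapsto 1/(1+x)$ gives
\begin{equation}
\label{qlower}
\EE \, q(S_\theta / y) \geq d/2 \qquad \text{for } y \geq 1
\end{equation}
Now $p^2 q^2 = q^2 (q + N - d)^2$ is convex and increasing in $q$, so for $y \geq 1$ its mean is at least $N^2 d^2 / 16$. By (\ref{interp}), $F(y) \geq \eps d^2 / (640 N y^4)$ for $y \geq 1$. As $F \geq 0$ everywhere, (\ref{nuclear}) gives the result. \myqed

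For square matrices of any size, (\ref{shifted}) is false for the nuclear norm. To see this, take $Y = \diag(1, R, \ldots, R)$. As $R \to \infty$,
$$
\|Y + X\|_* - (d-1) R \to |1 + X_{11}| + \sum_{j \geq 2} X_{jj}
$$
and the convergence is dominated. The limit has mean 1 when $X$ is a Haar matrix, and mean greater than 1 when $X = G/\sqrt{N}$. So in the square case we have to use the randomness of the other summands.

\subsection{Square and nearly square matrices}

We need two preliminary results. The first says that $S_\theta$ (with $Y = 0$) has few singular values below $1/N$.

\begin{lemma}
\label{lemma_small}
For $N \geq 2$ and all $\theta$, $\EE \, q(N S_\theta) \leq 3$.
\end{lemma}
{\bf Proof:} Evaluate $P$, $Q$, $K$ at $S = N S_\theta$. By (\ref{resolvent}), the maps $dK$ and $dK \circ T_U$ have traces
$$
pq - \|K\|_F^2 \qquad \text{and} \qquad pq - \|K\|_F^2 - \Tr(U^T P U Q) + \langle U, K \rangle^2
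$$
and both are at least $q^2 - 2q$. Apply Lemma \ref{lemma_sd} to each $U_i$, and Gaussian integration by parts to $G$. Since $\langle S, K \rangle = d - q \leq N$, we obtain
$$
N \geq \EE \langle S, K \rangle \geq N^2 \Big( \frac{\theta}{N - 1} + \frac{1 - \theta}{N} \Big) \EE(q^2 - 2q)
$$
Hence $(\EE q)^2 - 2 \EE q \leq \EE(q^2 - 2q) \leq 1$. \myqed

The second says that a sum of many small Haar matrices can absorb a derivative at the same cost as a Gaussian matrix, namely a factor of order $\sqrt{N}$. It is proved in the Appendix.

\begin{lemma}
\label{lemma_smooth}
Let $N \geq 5$ and $V = \sum_{j \in \mathcal{J}} a_j U_j$, where $\sum_{j \in \mathcal{J}} a_j^2 \geq \frac{1}{4}$. There are functions $\chi$ and $\zeta$ of $(U_j)_{j \in \mathcal{J}}$, with values in $[0,1]$ and in the $N \times d$ matrices respectively, such that
$$
\Prob(\chi \neq 1) \leq N^2 e^{-c/\eps}, \qquad \EE \langle \zeta, H \rangle^2 \leq C N \|H\|_F^2, \qquad \EE [ \chi \nabla \psi(V) ] = \EE [ \psi(V) \zeta ]
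$$
for every fixed matrix $H$ and every smooth function $\psi$.
\end{lemma}

We can now finish the proof of Theorem \ref{thm_main}. Suppose $N - d < 250$ and $N$ is large. Put $C_1 = 2000/c_1$. There are two cases.

\medskip
{\bf The case $\eps \geq C_1/N$:} Keep only the first $d' = N - 250$ columns of every matrix. This does not increase the nuclear norm of the Haar sum, and it lowers $\EE \|G\|_* / \sqrt{N}$ by at most 250. Theorem \ref{thm_rect} applies to the shape $(N, d')$, and $d' \geq N/2$. Hence
$$
\EE \|S_1\|_* - \EE \|S_0\|_* \geq \tfrac{1}{4} c_1 N \eps - 250 \geq \tfrac{1}{8} c_1 N \eps
$$

\medskip
{\bf The case $\eps < C_1/N$:} By (\ref{nuclear}) it suffices to show that $\int_0^\infty F(y) \, dy \geq c N \eps$. For large $N$ we have $\eps^2 < 1/N$, and we split the integral at these two points.

For $y \geq 1/N$, use (\ref{interp}), the second part of Lemma \ref{lemma_sign}, and (\ref{qlower}), which holds for every shape. For large $N$ they give
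\begin{equation}
\label{range1}
\int_{1/N}^\infty F(y) \, dy \geq \frac{\kappa_N \eps}{4N} \Big( \frac{(d/2)^4}{30} - C N^3 \Big) \geq c N \eps
\end{equation}

For $y \leq \eps^2$, note that $f_y \geq 0$, while by Jensen's inequality $\EE f_y(S_0) \leq \frac{d}{2} \log(1 + y^{-2}) \leq C N y^{-1/4}$. So
\begin{equation}
\label{range2}
\int_0^{\eps^2} F(y) \, dy \geq - C N \eps^{3/2} \geq - C \sqrt{N} \eps
\end{equation}

For the middle range put $\phi = \int_{\eps^2}^{1/N} f_y \, dy$. Each singular value $\lambda$ of $S$ gives a singular value of $\nabla \phi(S)$ which is at most
$$
\int_0^{1/N} \frac{\lambda \, dy}{\lambda^2 + y^2} \leq \frac{\pi}{2} (1 + N^2 \lambda^2)^{-1/2}
$$
By Lemma \ref{lemma_small}, $\EE \|\nabla \phi(S_\theta)\|_F^2 \leq C$.

Fix $i$, and write $\cR_{U_i} \phi = \langle \mathcal{T}, \nabla^4 \phi \rangle$, where the tensor $\mathcal{T}$ depends only on $U_i$. By (\ref{six}), $\mathcal{T}$ is a bounded combination of six tensors, each a tensor product of four matrices from $I_N, I_d, U_i$, with the indices rearranged. So its Euclidean norm is at most $C N^2$.

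For large $N$ we have $\max_j a_j^2 \leq \sqrt{\eps} \leq \frac{1}{16}$. The indices $j \neq i$ can therefore be divided into three groups, each with $\sum a_j^2 \geq \frac{1}{4}$. Applying Lemma \ref{lemma_smooth} to each group in turn,
$$
\EE \big[ \chi_1 \chi_2 \chi_3 \, \cR_{U_i} \phi(S_\theta) \big] = \theta^{-3/2} \, \EE \big\langle \mathcal{T}, \; \zeta_1 \otimes \zeta_2 \otimes \zeta_3 \otimes \nabla \phi(S_\theta) \big\rangle
$$
Since $\mathcal{T}, \zeta_1, \zeta_2, \zeta_3$ are independent, the contraction of $\mathcal{T}$ with $\zeta_1 \otimes \zeta_2 \otimes \zeta_3$ has mean squared norm at most $C N^4 \cdot N^3$. By Cauchy-Schwarz, the right-hand side is at most $C \theta^{-3/2} N^{7/2}$ in absolute value.

By Lemma \ref{lemma_sign}, $|\cR_{U_i} \phi| \leq C N^4 \eps^{-6}$. So removing the factor $\chi_1 \chi_2 \chi_3$ changes the left-hand side by at most $C N^6 \eps^{-6} e^{-c/\eps}$. This is at most 1 for large $N$, because $N < C_1/\eps$. Hence (\ref{interp}) gives
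\begin{equation}
\label{range3}
\Big| \int_{\eps^2}^{1/N} F(y) \, dy \Big| \leq \frac{C \eps}{N^3} \int_0^1 \theta^{-1/2} N^{7/2} \, d\theta \leq C \sqrt{N} \eps
\end{equation}
For large $N$, (\ref{range1}) dominates (\ref{range2}) and (\ref{range3}). This proves Theorem \ref{thm_main}. \myqed

\subsection{Exceptional shapes}
\label{exceptions}

Some shapes do have to be excluded. For $N = d = 1$, two equal weights give $1/\sqrt{2}$, which is less than the Gaussian value $\sqrt{2/\pi}$.

For $N = d = 2$, the nuclear norm of $X$ is the larger of the lengths of the two vectors $(X_{11} \pm X_{22}, X_{12} \mp X_{21})$. For $X = G/\sqrt{2}$ these are independent standard Gaussian vectors. On the other hand $\|I + U\|_*$ has mean $8/\pi$ over rotations $U$, and equals 2 for reflections. So
$$
\frac{\EE \|U_1 + U_2\|_*}{\sqrt{2}} = \frac{1 + 4/\pi}{\sqrt{2}} = 1.607\ldots
\quad < \quad
\frac{\EE \|G\|_*}{\sqrt{2}} = \sqrt{\frac{\pi}{2}} \Big( 2 - \frac{1}{\sqrt{2}} \Big) = 1.620\ldots
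$$

\section{Application to Neural Networks}

\subsection{Patnaik-Pearson for Sums}

We now pass from Haar matrices to arbitrary spectra. The reduction is the polar decomposition argument used for Gaussian matrices in \cite{mp}.

\begin{theorem}
\label{thm_sums}
Suppose $(N,d)$ is admissible. Let $X_1, \ldots, X_L$ be in general position, with $0 < \EE \|X_i\|_F^2 < \infty$, and put $w_i = \EE \|X_i\|_F^2 / \sum_j \EE \|X_j\|_F^2$. Then
\begin{equation}
\label{sums}
\gamma_{N,d} \sum_i w_i \, \MPP(X_i) \; \leq \; \MPP \Big( \sum_i X_i \Big) \; \leq \; \Big( \sum_i \sqrt{w_i \, \MPP(X_i)} \Big)^2
\end{equation}
and $\gamma_{N,d}$ cannot be replaced by any larger number. In particular (\ref{intro_main}) holds, and the best constant there is at most $\gamma_{N,d} + \frac{1}{Nd}$.
\end{theorem}
{\bf Proof:} We may assume that every $X_i$ is rotation-invariant. Indeed, multiplying the exceptional summand on both sides by independent uniform orthogonal matrices does not change the distribution of its singular values, or of those of the sum. The $X_i$ are then centred, so $\EE \|\sum_i X_i\|_F^2 = \sum_i \EE \|X_i\|_F^2$. The upper bound now follows from the triangle inequality.

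By invariance on the left, $X_i$ has the distribution of $U_i W_i$, where $W_i = (X_i^T X_i)^{1/2}$ and $U_i$ is an independent Haar matrix. By invariance on the right, $\EE W_i = x_i I$, with $x_i = \frac{1}{d} \EE \|X_i\|_*$. Jensen's inequality conditional on the $U_i$, followed by Theorem \ref{thm_main}, gives
$$
\Big( \EE \Big\| \sum_i X_i \Big\|_* \Big)^2 \geq \Big( \EE \Big\| \sum_i x_i U_i \Big\|_* \Big)^2 \geq \gamma_{N,d} \, d^2 \sum_i x_i^2 = \gamma_{N,d} \sum_i (\EE \|X_i\|_*)^2
$$
Dividing by $\sum_i \EE \|X_i\|_F^2$ gives the lower bound.

For optimality take $X_i = U_i$, so that $\PP(X_i) = d$. As $L \to \infty$, the central limit theorem gives $\MPP(\sum_i U_i) \to d \gamma_{N,d}$ and $\EE \, \PP(\sum_i U_i) \to \EE \, \PP(G)$. The direction of $G$ is independent of $\|G\|_F$, so $\EE \, \PP(G) = \EE \|G\|_*^2 / (Nd)$. The nuclear norm is $\sqrt{d}$-Lipschitz, so by the Gaussian Poincar\'e inequality $\|G\|_*$ has variance at most $d$. Hence $\frac{1}{d} \EE \, \PP(G) \leq \gamma_{N,d} + \frac{1}{Nd}$. \myqed

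\subsection{Skip connections and Interpolation}

Since one summand may be deterministic, Theorem \ref{thm_sums} applies to a fixed data manifold with any number of randomly oriented branches added to it. For a single branch it determines the mean dimension up to a constant factor.

\begin{corollary}
Let $X_0$, $X_1$ satisfy the hypotheses of Theorem \ref{thm_sums}, and put $\sigma_i^2 = \EE \|X_i\|_F^2$. For $0 \leq t \leq 1$ define $X_t = (1-t) X_0 + t X_1$ and
$$
h(t) = \frac{(1-t)^2 \sigma_0^2 \, \MPP(X_0) + t^2 \sigma_1^2 \, \MPP(X_1)}{(1-t)^2 \sigma_0^2 + t^2 \sigma_1^2}
$$
Then $\gamma_{N,d} \, h(t) \leq \MPP(X_t) \leq 2 h(t)$.
\end{corollary}
{\bf Proof:} Apply (\ref{sums}), and use $(u + v)^2 \leq 2(u^2 + v^2)$. \myqed

The function $h$ is halfway between its endpoint values at $t = \sigma_0 / (\sigma_0 + \sigma_1)$. When singular values are drawn from Pareto laws with a common lower cutoff, a very heavy-tailed $X_0$ typically has much the larger Frobenius norm. Conditioning on the singular values, this point is then close to 1, which is consistent with the late transition reported in \cite{hadfield}.

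If instead the summands are scaled so that $\sigma_0 = \sigma_1$, then
$$
\MPP(X_0 + X_1) \geq \tfrac{1}{2} \gamma_{N,d} \max \{ \MPP(X_0), \MPP(X_1) \}
$$
however small the other dimension may be.

\subsection{Pareto ensembles, BERT and DeepSeek}

In the Pareto ensemble of \cite{hadfield} the singular values are independent, with $\Prob(\lambda > x) = x^{-\alpha}$ for $x \geq 1$. We take the singular vectors to be uniformly random.

\begin{corollary}
Suppose $(N,d)$ is admissible, and $X_1, \ldots, X_L$ are drawn independently from Pareto ensembles with tail exponents at least $\alpha > 2$. Then for any non-zero scalars $t_i$,
$$
\tfrac{1}{d} \, \EE \, \PP \Big( \sum_i t_i X_i \Big) \geq \gamma_{N,d} \, \frac{\alpha (\alpha - 2)}{(\alpha - 1)^2}
$$
\end{corollary}
{\bf Proof:} For tail exponent $\beta > 2$ we have $\frac{1}{d} \MPP = (\EE \lambda)^2 / \EE \lambda^2 = \beta(\beta - 2)/(\beta - 1)^2$, which increases with $\beta$. Apply Theorem \ref{thm_sums}. \myqed

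The layerwise experiments in \cite{hadfield} use matrices of shape $512 \times 768$ for BERT and $2000 \times 1536$ for DeepSeek. After demeaning, the side lengths differ by 257 and 463. So both shapes are admissible, without reference to $N_0$. The Marchenko-Pastur approximations to their constants are $0.82$ and $0.79$.

\section{Conclusion}

We have shown that, for all but finitely many shapes, the greatest relative loss of mean Patnaik-Pearson dimension under addition in general position is the loss produced by the central limit theorem, which turns many flat spectra into a Gaussian one. This follows from a sharp Khintchine inequality for Haar matrices in the nuclear norm.

We have not optimised the number 250, or computed $N_0$. We do not know whether the two shapes of Section \ref{exceptions} are the only ones for which the Gaussian constant fails. General position is a modelling assumption, since in a trained network each branch depends on its input. When the expected dimension of a residual stream lies below the bound (\ref{intro_main}), the loss cannot be explained by the spectra of the branches alone, and must involve their relative orientation.

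\section{Appendix : Integration by parts for a sum of Haar matrices}

We prove Lemma \ref{lemma_smooth}. The construction is a finite-dimensional version of the localised integration by parts formula of Malliavin calculus \cite{nualart}. What we need is the dependence on $N$.

For $e = (j, \Omega)$, with $j \in \mathcal{J}$ and $\Omega = \Omega_{rr'}$, let $D_e$ be differentiation along $U_j \mapsto \exp(t \Omega) U_j$. These operators are skew-adjoint in $L^2$. For each $e$, there are $2(N-2)$ values of $e'$ for which $[D_e, D_{e'}] = \pm D_{e''}$, and the other commutators vanish. The pair $(e', e'')$ determines $e$. For smooth functions $v_e$, integrating by parts twice gives
$$
\EE \Big( \sum_e D_e v_e \Big)^2 = \sum_{e,e'} \EE \big[ (D_{e'} v_e)(D_e v_{e'}) - v_e [D_e, D_{e'}] v_{e'} \big]
$$
So by Cauchy-Schwarz,
\begin{equation}
\label{bochner}
\EE \Big( \sum_e D_e v_e \Big)^2 \leq 2 \, \EE \sum_{e,e'} (D_{e'} v_e)^2 + N \, \EE \sum_e v_e^2
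\end{equation}
By approximation, this also holds for Lipschitz $v_e$.

\medskip
{\bf The cutoff:} By (\ref{casimir}), the operator
$$
\cM H := \sum_e \langle D_e V, H \rangle \, D_e V = \sum_{j \in \mathcal{J}} a_j^2 \, T_{U_j} H
$$
satisfies $0 \leq \cM \leq 2$ and $\EE \cM \geq \frac{1}{4}(1 - \frac{1}{N}) \geq \frac{1}{5}$. Let $\lambda$ be its least eigenvalue. Define $\chi$ to be 0 for $\lambda \leq \frac{1}{20}$, to be 1 for $\lambda \geq \frac{1}{10}$, and linear in between. Applying (\ref{hoeffding}) with $m_j = 2 a_j^2$ gives $\Prob(\chi \neq 1) \leq N^2 e^{-c/\eps}$.

For any matrix $X$ we have $(D_e \cM) X = -a_j^2 (\Omega U_j X^T U_j + U_j X^T \Omega U_j)$. So by (\ref{casimir}),
\begin{equation}
\label{dM}
\sum_e \| (D_e \cM) X \|_F^2 \leq 4 N \eps \|X\|_F^2 \leq 4 N \|X\|_F^2
\end{equation}
The function $\lambda$ is Lipschitz. Where it is differentiable, $D_e \lambda = \langle X, (D_e \cM) X \rangle$ for a corresponding unit eigenvector $X$. Hence $\sum_e (D_e \chi)^2 \leq C N$ almost everywhere.

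\medskip
{\bf The identity:} Fix $H$ with $\|H\|_F = 1$. Put $W = \chi \cM^{-1} H$, understood as 0 where $\chi = 0$, and $v_e = \langle D_e V, W \rangle$. Then $\sum_e v_e D_e V = \chi H$, so
$$
\EE \big[ \chi \langle H, \nabla \psi(V) \rangle \big] = \EE \sum_e v_e \, D_e (\psi(V)) = - \EE \Big[ \psi(V) \sum_e D_e v_e \Big]
$$
The expression $-\sum_e D_e v_e$ is linear in $H$, and we define $\zeta$ by setting it equal to $\langle \zeta, H \rangle$.

\medskip
{\bf The bound on $\zeta$:} We have $\|W\|_F \leq 20$, so $\sum_e v_e^2 = \langle W, \cM W \rangle \leq C$. The product rule, (\ref{dM}) and the bound on the derivatives of $\chi$ give $\sum_e \|D_e W\|_F^2 \leq C N$. Now
$$
D_{e'} v_e = \langle D_e V, D_{e'} W \rangle + \langle D_{e'} D_e V, W \rangle
$$
Since $\cM \leq 2$, the squares of the first terms sum to at most $C N$. The second term vanishes unless $e = (j, \Omega)$ and $e' = (j, \Omega')$ have the same $j$, and then it equals $-a_j \langle \Omega' U_j, \Omega W \rangle$. By (\ref{casimir}), the squares of these terms sum to at most
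$$
2 \sum_{j \in \mathcal{J}} a_j^2 \sum_\Omega \|\Omega W\|_F^2 \leq C N
$$
Therefore (\ref{bochner}) gives $\EE \langle \zeta, H \rangle^2 \leq C N$. \myqed

\end{document}
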